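# A rate–distortion limit for $k$NN least squares in semiparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$NN least squares procedure for the semi-functional partial linear single-index model is studied when the direction ranges over a whole space of dimension $d$. If $(d/n)\log(n/k)\to R$, the minimal score converges to a Shannon distortion–rate function at rate $R$, and the predictor is consistent exactly when $R=0$. With independent continuous errors, the linear coefficients and the direction remain consistent for every $R$, while the error of the predictor converges in law to Shannon's optimal reproduction of the noise. The kernel procedure is shown to escape this phenomenon.

*Keywords:* Functional single-index; Partial linear model; $k$NN regression; Rate–distortion theory.

## 1 Introduction

Purely nonparametric regression on curves converges slowly, so functional data analysis often relies on models that reduce each curve to one projection (see eg Chen et al. 2011). Novo et al. (2021) combine such an index with a linear part, estimate the link by $k$ nearest neighbours ($k$NN), and propose choosing the parameters by least squares. Their theory, which extends Novo et al. (2019), shows that a data-driven direction is harmless when it is picked among polynomially many candidates, all already close to the true one.

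In practice the candidates discretise a space of splines. It is natural to ask what least squares delivers over that whole space, and how large its dimension $d$ may be. Counting parameters suggests that $d=o(n)$ is enough. So does the theory of projection pursuit, since every projection of the sample then has the correct empirical law (see eg Diaconis and Freedman 1984, or Bickel et al. 2018).

This paper shows that the relevant quantity is $(d/n)\log(n/k)$, and determines what happens when it does not vanish. The procedure is recalled in Section 2. Section 3 gives the limit of the score, the threshold for consistency and the limit law of the error, followed by a comparison with kernel estimates. All proofs are in the Appendix.

## 2 The statistical setting

### 2.1 A partial linear single-index model

The data are $n$ iid copies of $(X,\mathcal X,Y)\in\mathbb R^p\times\mathcal H\times\mathbb R$, where $\mathcal H$ is an infinite-dimensional separable Hilbert space. Write $U_\theta=\langle\theta,\mathcal X\rangle$ and $|\theta|_\Gamma=(EU_\theta^2)^{1/2}$. The model is
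$$Y=\mu+\varepsilon,\qquad \mu=X^\top\beta_0+m(U_0),\qquad E(\varepsilon\mid X,\mathcal X)=0,\tag{1}$$
with $U_0=U_{\theta_0}$, $|\theta_0|_\Gamma=1$ and $\sigma^2=E\varepsilon^2>0$.

The true and empirical laws are $P$ and $P_n$. The inner product and norm of $L^2(P_n)$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, and functions are identified there with their vectors of sample values.

### 2.2 The $k$NN least squares statistics

Let $k\ge2$ and let the values $U_{\theta,j}=\langle\theta,\mathcal X_j\rangle$ be distinct. Denote by $H(u)$ the $k$th smallest of the distances $|U_{\theta,j}-u|$. The $k$NN smooth of $y\in\mathbb R^n$ is
$$\widehat g[y](u)=\frac{\sum_jK\big(|U_{\theta,j}-u|/H(u)\big)\,y_j}{\sum_jK\big(|U_{\theta,j}-u|/H(u)\big)}.$$
Define $W=W_{k,\theta}$ by $(Wy)_i=\widehat g[y](U_{\theta,i})$. Up to normalisation, the score of Novo et al. (2021) is
$$Q(k,\beta,\theta)=\big\|(I-W_{k,\theta})(Y-X^\top\beta)\big\|_n^2.\tag{2}$$

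Let $V_n\subset\mathcal H$ be a deterministic subspace of dimension $d=d_n$. Let $\Theta_n$ contain all $\theta\in V_n$ with $|\theta|_\Gamma=1$ and distinct values $U_{\theta,j}$. The normalisation is immaterial, because $W_{k,\theta}$ does not depend on the scale of $\theta$.

Throughout, $(\hat k,\hat\beta,\hat\theta)$ is any point of $\{k_1,\dots,k_2\}\times\mathbb R^p\times\Theta_n$ whose score $\widehat Q$ is within $o(1)$ of the infimum. The bounds $k_1\le k_2\le n$ depend on $n$ and may coincide. With this choice of $k$ and $\theta$, put
$$\widehat m=\widehat g[Y-X^\top\hat\beta],\qquad \hat\mu=X^\top\hat\beta+\widehat m(U_{\hat\theta}).$$
Finally, $\mathcal L_n$ is the law of $\hat\mu-\mu$ at a new observation, given the sample.

## 3 Some asymptotics

### 3.1 Technical assumptions

– The variables satisfy
$$E(Y^2+|X|^2+\|\mathcal X\|^2)<\infty,\qquad E\mathcal X=0,\qquad |\theta|_\Gamma>0\ \text{ for }\theta\ne0.\tag{3}$$

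– Every uncorrelated pair $(U_\theta,U_{\theta'})$ with unit variances has a density $q_{\theta,\theta'}$, and
$$\lim_{z\to0}\ \sup_{\theta,\theta'}\ \|q_{\theta,\theta'}(\cdot+z)-q_{\theta,\theta'}\|_{L^1(\mathbb R^2)}=0.\tag{4}$$

– The scalar covariates are continuous given the curve:
$$\text{for each }b\ne0,\text{ the law of }X^\top b\text{ given }\mathcal X\text{ a.s. has no atoms}.\tag{5}$$

– The kernel $K:[0,\infty)\to[0,c_2]$ has bounded variation, and
$$K\ge c_1>0\ \text{ on }(0,1],\qquad K=0\ \text{ on }(1,\infty).\tag{6}$$

– The $|\cdot|_\Gamma$-distance from each $\theta\in\mathcal H$ to $V_n$ tends to zero, and
$$k_1\to\infty,\qquad \frac{k_1}n\to0,\qquad \frac dn\log\frac n{k_1}\to R\in[0,\infty).\tag{7}$$

Note that (7) implies $d=o(n)$, and that no smoothness of the link is required. Condition (6) covers ordinary $k$NN averaging. It also allows $K(0)=0$, which makes (2) a leave-one-out error. Novo et al. (2021) cut their kernel at $1/2$, whereas here it covers the whole $k$NN ball.

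Condition (4) holds for Gaussian curves, and more generally for log-concave ones. Indeed, a centred planar log-concave density with identity covariance is unimodal on lines and bounded by a universal $Ce^{-c|x|}$, so the norm in (4) is $O(|z|)$.

It also holds for the bounded curves $\sum_ja_j\zeta_je_j$, where $(e_j)$ is an orthonormal basis, the nonzero $a_j$ are square summable, and the $\zeta_j$ are iid centred finite mixtures of uniform laws. To see this, condition on the mixture labels. The law becomes log-concave, with covariance at least a constant times the original one. This is an infinite-dimensional version of the design simulated by Novo et al. (2021).

### 3.2 Limits of the $k$NN estimates

For a square integrable $S$ and a real variable $U$, the conditional distortion–rate function is
$$D(R;S\mid U)=\inf\{E(S-T)^2:\ I(S;T\mid U)\le R\}.$$
Here $I$ is mutual information in nats, and $T$ may use extra randomness. This function is convex and nonincreasing in $R$, and it is at most $e^{-2R}E\operatorname{Var}(S\mid U)$. Equality holds if $R=0$, or if $S$ is Gaussian and independent of $U$ (see eg Berger 1971, or Cover and Thomas 2006).

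The first result does not assume model (1), so it also covers misspecification.

**Theorem 3.1.** *Under (3)–(7), almost surely,*
$$\widehat Q\longrightarrow\mathcal D:=\inf_{\beta\in\mathbb R^p}\ \inf_{|\theta|_\Gamma=1}D(R;\,Y-X^\top\beta\mid U_\theta).$$
*Moreover, $\hat\beta$ is bounded and each of its cluster points attains the outer infimum.*

The mechanism is that moving $\theta$ by a little more than $k/n$ renews almost all the neighbours. Any direction is therefore surrounded by about $(n/k)^d\approx e^{nR}$ directions that fit the signal equally well but group the errors differently. These act on the residuals as an optimal lossy code.

**Corollary 3.2.** *Under (1) and (3)–(7), the following hold almost surely.*

*(a) If $R=0$, then $\|\hat\mu-\mu\|_n\to0$, $\mathcal L_n\Rightarrow\delta_0$ and $\hat\beta\to\beta_0$.*

*(b) If $R>0$, then $\liminf\|\hat\mu-\mu\|_n\ge\sigma(1-e^{-R})$, and no subsequence of $\mathcal L_n$ converges to $\delta_0$.*

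With independent errors, the failure can be described exactly. Put $D_\varepsilon(R)=\inf\{E(\varepsilon-T)^2:I(\varepsilon;T)\le R\}$. When $\varepsilon$ has no atoms and $R>0$, all optimal $T$ have the same law $\nu_R$ (Lemma A.6).

**Theorem 3.3.** *Assume (1) and (3)–(7) with $R>0$. Let $\varepsilon$ be independent of $(X,\mathcal X)$ and have no atoms. Then, almost surely,*
$$\widehat Q\to D_\varepsilon(R),\qquad\|\hat\mu-\mu\|_n^2\to\sigma^2-D_\varepsilon(R),\qquad\mathcal L_n\Rightarrow\nu_R,\qquad\hat\beta\to\beta_0.$$
*If the level sets of $m$ are Lebesgue null, then also $\min_\pm|\hat\theta\pm\theta_0|_\Gamma\to0$ almost surely.*

For Gaussian errors this reads
$$\widehat Q\to\sigma^2e^{-2R},\qquad\mathcal L_n\Rightarrow N\big(0,\sigma^2(1-e^{-2R})\big).$$
For instance, $k_1=k_2\sim n^{2/3}$ and $d\sim cn/\log n$ give $R=c/3$. Both parameters are then consistent and $k$ has its usual order for a Lipschitz link, yet the plug-in predictor is inconsistent.

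For bounded errors, $\nu_R$ has finite support. The estimated link then asymptotically jumps between finitely many vertical translates of the true one.

Independence cannot be dropped from the statement on $\hat\beta$.

**Corollary 3.4.** *Assume (3)–(7), $Y\in\{0,1\}$ and $R\ge\log2$. Then $\hat\beta\to0$ almost surely, even when (1) holds with $\beta_0\neq0$.*

The closest earlier work is Montanari and Zhou (2022). For Gaussian designs with $d$ proportional to $n$, they bound the attainable empirical laws of projections, from outside by relative entropy and from inside by a second moment argument. The algorithmic side of that problem is studied by Montanari and Zhou (2024) and Huang et al. (2026). Those effects occur at a fixed scale and disappear when $d=o(n)$. The same two methods are used below at the scale $k/n$, where they match exactly and require no Gaussianity.

The proof also borrows periodic quantisation of projections (see eg Boufounos 2012), and the strengthening of a second moment bound by concentration (Frieze 1990). That good lossy codes reproduce the optimal joint law is known from Donoho (2002) and Weissman and Ordentlich (2005).

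The results concern global near-minimisers of (2). They give no speed of convergence, and they do not cover local search or cross-validation that refits $\theta$ in each fold.

### 3.3 A by-product on kernel type estimates

Novo et al. (2021) obtain parallel results for $k$NN and kernel estimates. The parallel ends once the direction is left free. In the definition of $\widehat g$, replace $H(u)$ by a fixed bandwidth $h$. Take a Lipschitz kernel $K\ge0$ with $K(0)>0$ that vanishes on $[1,\infty)$.

**Theorem 3.5.** *Assume (1), (3), $h\to0$ and $nh^2\to\infty$. Minimise the kernel score, up to $o(1)$, over a bounded set containing $\beta_0$ and over the whole sphere $\{\theta\in\mathcal H:\|\theta\|=1\}$. Then $\|\hat\mu-\mu\|_n\to0$ in probability.*

A fixed bandwidth ignores directions along which the curves vary little. The $k$NN bandwidth rescales itself to them, which is why the covariance eigenvalues do not appear in (7).

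## Appendix: Proofs

$\mathrm{TV}$ denotes the total variation of a function, $\mathrm{KL}$ denotes relative entropy, and $C$ is a constant that may change.

The Vapnik–Chervonenkis inequality (see Devroye et al. 1996) is used in the following form. Let $\xi$ be a fixed finite-dimensional function of the observation, and let $\theta$ range over deterministic subspaces of dimension $o(n)$. Then, almost surely,
$$P_n-P\to0\ \text{ uniformly over the sets }\{\xi\le x,\ U_\theta\le u\}\text{ and }\{|U_\theta|>u\}.\tag{8}$$
Indeed, these classes have shatter coefficients $e^{o(n)}$, so the deviation probabilities are summable.

### A.1 Preliminary lemmas

**Lemma A.1.** *There are constants $A,C$, depending only on $K$, such that:*

*(i) $W$ has operator norm at most $A$;*

*(ii) $\mathrm{TV}(\arctan\widehat g[y])\le C(n/k)(1+\|y\|_n)$;*

*(iii) $W^\top y=\gamma(U_\theta)$ for a function $\gamma$ with $\mathrm{TV}(\gamma)\le C(n/k)\|y\|_n$;*

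*(iv) $\|(I-W)\phi(U_\theta)\|_n^2\le4(k/n)\|\phi\|_\infty\mathrm{TV}(\phi)$ for every function $\phi$.*

*Proof.* Write $u_j=U_{\theta,j}$. The denominator $b(u)$ of $\widehat g$ is at least $c_1(k-1)$. Also, $W_{ij}=0$ unless the ranks of $u_i$ and $u_j$ differ by less than $k$. Thus rows sum to one and columns to at most $3c_2/c_1$, and Schur's test gives (i).

In (iv), each coordinate is bounded by $2\|\phi\|_\infty$, and also by the sum of the absolute increments of $\phi$ along these neighbouring ranks. Each increment is counted at most $2k$ times, which gives the bound.

For (ii), put $\rho(u)=|u-u_j|/H(u)$. Since $H$ is 1-Lipschitz,
$$\rho(u+t)\ge\frac{u-u_j+t}{H(u)+t}\qquad(u\ge u_j,\ t>0).$$
So, to the right of $u_j$, the function $\rho$ is nondecreasing until it exceeds 1, and then it stays above 1. The left side is symmetric. Hence $\mathrm{TV}(K\circ\rho)\le2\,\mathrm{TV}(K)$, and the numerator and denominator of $\widehat g$ have variations at most $C\sum|y_j|$ and $Cn$. The gradient of $(a,b)\mapsto\arctan(a/b)$ has norm at most $1/b$, so (ii) follows.

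For (iii), take $\gamma(u)=\sum_iy_iK(|u-u_i|/H(u_i))/b(u_i)$. ∎

**Lemma A.2.** *For $f\in L^1(P)$ and $|\theta|_\Gamma=1$, let $q_\theta^f$ be the density of $B\mapsto E[f1\{U_\theta\in B\}]$. For fixed $f$, these densities are relatively compact in $L^1(\mathbb R)$. In particular, $E[fe^{iU_\vartheta}]\to0$ as $|\vartheta|_\Gamma\to\infty$.*

*Proof.* First let $f=e^{iU_\vartheta}$. Write $\vartheta=a\theta+b\theta'$ with $(\theta,\theta')$ as in (4). Then
$$q^f_\theta(u)=\int e^{i(au+bv)}q_{\theta,\theta'}(u,v)\,dv,\qquad |a|\le|\vartheta|_\Gamma.$$
These functions are equicontinuous under translation in $L^1$ by (4), and tight by Chebyshev's inequality. The Kolmogorov–Riesz criterion gives compactness.

Such $f$ span a dense subspace of $L^1(\sigma(\mathcal X))$, by uniqueness of characteristic functionals. The general case follows because $f$ may be replaced by $E(f\mid\mathcal X)$, and $\|q_\theta^f\|_1\le E|f|$. The last claim is the Riemann–Lebesgue lemma, which holds uniformly on compact subsets of $L^1$. ∎

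**Lemma A.3.** *Let $S\in L^2$, let $U$ have no atoms, and let $\eta>0$. There are step functions $s,j$ with finitely many steps, and a finite-valued $T$, such that $S'=s(S)$ and $J=j(U)$ satisfy*
$$\|S-S'\|_2\le\eta,\qquad\|S'-T\|_2\le D(R;S\mid U)^{1/2}+\eta.$$
*Moreover, $I(S';T\mid J)<R$ if $R>0$, and $T$ is a function of $J$ if $R=0$.*

*Consequently, $(S,U_n)\Rightarrow(S,U)$ implies $\limsup D(R;S\mid U_n)\le D(R;S\mid U)$.*

*Proof.* Choose $s$ with no jump at an atom of $S$. If $R=0$, approximate $E(S\mid U)$ by a step function.

If $R>0$, convexity gives continuity at $R$, so some nearly optimal $T$ has $I(S;T\mid U)<R$. Quantising $S$ and $T$ preserves this inequality. As $j$ runs through refining partitions that generate the Borel sets, $I(S';T\mid J)\to I(S';T\mid U)$ by martingale convergence.

For the consequence, put $J_n=j(U_n)$ and draw $T_n$ from $(S',J_n)$ as $T$ is drawn from $(S',J)$. The law of $(S',J_n,T_n)$ converges to that of $(S',J,T)$. With $\mathrm{Ent}$ denoting entropy,
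$$I(S;T_n\mid U_n)=\mathrm{Ent}(T_n\mid U_n)-\mathrm{Ent}(T_n\mid S',J_n)\le I(S';T_n\mid J_n)\le R$$
for large $n$. Now let $\eta\to0$. ∎

### A.2 The lower bound

Let $\xi=(X,Y,E(X\mid\mathcal X))$, enlarged by $(U_0,m(U_0),\varepsilon)$ when (1) holds. Call a sequence or subsequence $(\theta_n,g_n)$ *admissible* if
$$\theta_n\in V_n,\qquad|\theta_n|_\Gamma=1,\qquad\mathrm{TV}(\arctan g_n)=O(n/k_1).$$
It may depend on the sample in any way.

**Lemma A.4.** *On an event of probability one, every admissible sequence has a subsequence along which the laws of $(\xi,U_{\theta_n},g_n(U_{\theta_n}))$ under $P_n$ and under $P$ converge weakly, the last coordinate being taken in $[-\infty,\infty]$. Denote the respective limits by $\widehat\Pi$ and $\Pi$, and the coordinates by $(\xi,U,G)$. Then:*

*(a) $(\xi,U)$ has the same law under $\widehat\Pi$ and $\Pi$, and $U$ has a density;*

*(b) $\mathrm{KL}(\widehat\Pi\,\|\,\Pi)\le R$;*

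*(c) under $\Pi$, the variables $\xi$ and $G$ are independent given $U$;*

*(d) $\widehat\Pi(G=S)=0$ for every linear function $S$ of $\xi$ whose law given $\mathcal X$ a.s. has no atoms.*

*Proof.* Tightness and (a) follow from (8) and Lemma A.2.

(b) Fix an integer $M$, put $v_n=Mn/k_1$, and fix a bounded Lipschitz function $\ell$. Consider $\theta\in V_n$ with $|\theta|_\Gamma=1$, and $\gamma:\mathbb R\to[-\pi/2,\pi/2]$ with $\mathrm{TV}(\gamma)\le v_n$. Write $\ell_{\theta,\gamma}=\ell(\xi,U_\theta,\gamma(U_\theta))$. We show that, almost surely,
$$\limsup_n\ \sup_{\theta,\gamma}\big(P_n\ell_{\theta,\gamma}-\log Pe^{\ell_{\theta,\gamma}}\big)\le R.\tag{9}$$

Fix $\eta\in(0,1)$ and cut $\mathbb R$ into cells of length $h=\eta^2/v_n$. Call a cell good if it meets $[-1/\eta,1/\eta]$ and $\gamma$ oscillates by at most $\eta$ on its union with its two neighbours. At most $3v_n/\eta$ cells fail the second condition, and their total length is at most $3\eta$. By Lemma A.2 with $f=1$, any index of unit variance falls in a bad cell with probability at most $\tau(\eta)$, where $\tau(\eta)\to0$ as $\eta\to0$.

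On each good cell, let $\tilde\gamma$ be a multiple of $\eta$ within $2\eta$ of all values of $\gamma$ on the three cells. Choose $\theta'$ with $|\theta-\theta'|_\Gamma\le\eta h$ from a fixed net of the unit sphere of $V_n$, of size at most $(3/(\eta h))^d$. Define
$$\tilde\ell=\ell(\xi,U_{\theta'},\tilde\gamma(U_{\theta'}))\ \text{ if }U_{\theta'}\text{ is in a good cell},\qquad\tilde\ell=\|\ell\|_\infty\ \text{ otherwise}.$$
These functions belong to a deterministic family of size
$$(3/(\eta h))^d\,e^{O(1/h)}=e^{nR+o(n)},$$
since $d=o(n)$ and $1/h=o(n)$. For each member, Markov's inequality bounds the probability of $P_n\tilde\ell>\log Pe^{\tilde\ell}+R+\eta$ by $e^{-n(R+\eta)}$. By Borel–Cantelli, eventually this happens for no member.

The set $B=\{|U_\theta-U_{\theta'}|>h\}$ has $P(B)\le\eta^2$. By (8), $P_n(B)\le\eta^2+o(1)$ uniformly. Pointwise,
$$\ell_{\theta,\gamma}\le\tilde\ell+C\eta+C1_B,\qquad\tilde\ell\le\ell_{\theta,\gamma}+C\eta+C1_B+C1\{U_{\theta'}\text{ is in a bad cell}\}.$$
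The left side of (9) is therefore at most $R+C(\eta+\tau(\eta))$, which proves (9).

Apply (9) for all $M$ and for a countable family of $\ell$ that is dense in the compactly supported continuous functions. Passing to the limit with $\gamma=\arctan g_n$ gives $\widehat\Pi\ell-\log\Pi e^\ell\le R$. By approximation this holds for all bounded continuous $\ell$, and the Donsker–Varadhan formula gives (b).

(c) Let $f$ be a bounded continuous function of $\xi$, let $\bar f(U)=E_\Pi(f\mid U)$, and let $q$ be the density of $U$. Weak convergence and Lemma A.2 give $q^1_{\theta_n}\to q$ and $q^f_{\theta_n}\to\bar fq$ in $L^1$. Hence, for bounded continuous $\varphi$,
$$P\big[(f-\bar f(U_{\theta_n}))\,\varphi(U_{\theta_n},g_n(U_{\theta_n}))\big]\to0.$$
Approximating $\bar f$ in $L^1(q)$ by bounded continuous functions yields $E_\Pi[(f-\bar f(U))\varphi(U,G)]=0$, which is (c).

(d) Since $g_n(U_{\theta_n})$ is a function of $\mathcal X$,
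$$\Pi(|G-S|<\delta)\le E\sup_tP(|S-t|<\delta\mid\mathcal X)\longrightarrow0\qquad(\delta\to0).$$
Finally, $\widehat\Pi\ll\Pi$ by (b). ∎

We deduce that, for every admissible sequence and every $\beta_n\to\beta$,
$$\liminf\|Y-X^\top\beta_n-g_n(U_{\theta_n})\|_n^2\ \ge\ \inf_\theta D(R;Y-X^\top\beta\mid U_\theta)\ \ge\ \mathcal D.\tag{10}$$
Indeed, apply Lemma A.4 along a subsequence attaining the lower limit, and put $S=Y-X^\top\beta$. By (a), (c) and the chain rule,
$$I_{\widehat\Pi}(\xi;G\mid U)\le\mathrm{KL}(\widehat\Pi\,\|\,\Pi)\le R.$$
By Fatou's lemma, the lower limit is at least $E_{\widehat\Pi}(S-G)^2\ge D(R;S\mid U)$. By (a) and Lemma A.3, this is at least $\limsup D(R;S\mid U_{\theta_n})$.

### A.3 Directions that encode the residuals

**Lemma A.5.** *Fix $S=Y-X^\top\beta$, $|\theta^*|_\Gamma=1$ and $\eta>0$. Almost surely, there are $\theta_n\in\Theta_n$ and uniformly bounded functions $\phi_n$ such that*
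$$\mathrm{TV}(\phi_n)=o(n/k_1),\qquad\limsup\|S-\phi_n(U_{\theta_n})\|_n\le D(R;S\mid U_{\theta^*})^{1/2}+3\eta.$$

*Proof.* Take $S',J,T$ from Lemma A.3 with $U=U_{\theta^*}$, and take $\theta_n^*\in V_n$ with $|\theta_n^*-\theta^*|_\Gamma\to0$. Suppose first that $R>0$.

*Step 1: labels.* Define a vector $\Omega$ indexed by the values $a$ of $J$. Set $\Omega_J=T$, and draw each other coordinate $\Omega_a$ independently from the law of $T$ given $J=a$. Then $\Omega$ is independent of $J$, and $T=\psi(J,\Omega)$ for a fixed function $\psi$. With $\Sigma=(S',J)$,
$$I_0:=I(\Sigma;\Omega)=I(S';T\mid J)<R.$$
Discard values of $\Sigma$ and $\Omega$ of probability zero. Let $\omega$ be a 1-periodic step function that maps the uniform law on $[0,1)$ to the law of $\Omega$.

*Step 2: candidates.* Put $\kappa=\log(n/k_1)$ and $h=\kappa k_1/n$, so that $h\to0$. In $(V_n,|\cdot|_\Gamma)$, let $\mathcal A$ be a maximal $\kappa h$-separated subset of the ball with centre $\theta_n^*$ and radius $1/\kappa$. Comparing volumes gives
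$$N:=|\mathcal A|\ge(\kappa^2h)^{-d}=e^{nR+o(n)}.$$
Attach to each $\theta\in\mathcal A$ the label $\Omega^\theta=\omega(U_\theta/h)$.

For fixed integers $(a,b)\ne(0,0)$, we have $|a\theta+b\theta'|_\Gamma/h\to\infty$ uniformly over distinct $\theta,\theta'\in\mathcal A$. This follows from the separation if $a+b=0$, and from $a\theta+b\theta'\to(a+b)\theta^*$ otherwise.

Apply Lemma A.2 to the indicators of the values of $\Sigma$, and then Weyl's criterion. The pair $(U_\theta/h,U_{\theta'}/h)$ modulo 1 is asymptotically uniform on the square and independent of $\Sigma$. So each point probability of $(\Sigma,\Omega^\theta,\Omega^{\theta'})$ is $1+o(1)$ times its value for $\Sigma$ and two copies of $\Omega$, all three independent. This holds uniformly over the pairs.

*Step 3: second moment.* Choose possible empirical laws $\pi_n$ of $n$ points that converge to the law of $(\Sigma,\Omega)$. Let $E_\theta$ be the event that $(\Sigma,\Omega^\theta)$ has empirical law $\pi_n$.

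Consider first the product law of Step 2. By Stirling's formula, $\Sigma$ has the required empirical law with probability $e^{o(n)}$. Given any such sample of $\Sigma$, the events $E_\theta$ and $E_{\theta'}$ are independent, each of probability $e^{-nI_0+o(n)}$. Returning to the true law costs a factor $(1+o(1))^n$. Hence, uniformly,
$$\Pr(E_\theta)=e^{-nI_0+o(n)},\qquad\Pr(E_\theta\cap E_{\theta'})=e^{-2nI_0+o(n)}.$$
Since $I_0<R$, the Cauchy–Schwarz inequality gives
$$\Pr\Big(\bigcup_\theta E_\theta\Big)\ge e^{-o(n)}\frac{N^2e^{-2nI_0}}{Ne^{-nI_0}+N^2e^{-2nI_0}}=e^{-o(n)}.$$

On this union,
$$\Delta_n:=\min_{\theta\in\mathcal A}\|S'-\psi(J,\Omega^\theta)\|_n^2\le E(S'-T)^2+o(1).$$
Changing one observation changes $\Delta_n$ by at most $C/n$. McDiarmid's inequality thus gives $\Pr(|\Delta_n-E\Delta_n|>t)\le2e^{-cnt^2}$. This forces $\limsup E\Delta_n\le E(S'-T)^2$, and then $\limsup\Delta_n\le E(S'-T)^2$ almost surely.

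*Step 4: the link.* Put $\phi_n(u)=\psi(j(u),\omega(u/h))1\{|u|\le B\}$. Its variation is $O(1/h)=o(n/k_1)$. We have $\phi_n(U_\theta)=\psi(J,\Omega^\theta)$ unless $|U_\theta|>B$ or $j(U_\theta)\ne J$.

By (8), the first exception has empirical frequency at most $B^{-2}+o(1)$, uniformly on $\mathcal A$. For any $t>0$, the second requires either $|U_{\theta-\theta^*}|>t$ or that $U_{\theta^*}$ lie within $t$ of a jump of $j$. Its frequency tends uniformly to zero, by (8) for $V_n+\mathbb R\theta^*$ and because $U_{\theta^*}$ has no atoms.

For large $B$, the triangle inequality now gives the stated bound at the minimiser of $\Delta_n$. Since $\mathcal A$ is deterministic, its elements a.s. produce no ties. Rescaling the minimiser and the argument of $\phi_n$ places it in $\Theta_n$.

If $R=0$, then $T$ is a function of $J$, and Step 4 applies directly with $\mathcal A=\{\theta_n^*\}$ and no labels. ∎

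### A.4 Proofs of Theorem 3.1 and Corollary 3.4

Fix $\eta>0$. Lemma A.5 provides $\beta,\theta_n,\phi_n$ such that $e=Y-X^\top\beta-\phi_n(U_{\theta_n})$ satisfies $\limsup\|e\|_n^2\le\mathcal D+\eta$. Let $W=W_{k_1,\theta_n}$.

By Lemma A.1(iii), the vector $\phi_n(U_{\theta_n})+A^{-2}W^\top We$ comes from an admissible sequence. So (10) and Lemma A.1(i) give
$$\mathcal D-o(1)\le\|e-A^{-2}W^\top We\|_n^2\le\|e\|_n^2-A^{-2}\|We\|_n^2.$$
Hence $\limsup\|We\|_n\le A\sqrt\eta$. Lemma A.1(iv) gives $\|(I-W)\phi_n(U_{\theta_n})\|_n\to0$, and therefore
$$\limsup Q(k_1,\beta,\theta_n)^{1/2}\le(\mathcal D+\eta)^{1/2}+A\sqrt\eta.$$
Letting $\eta\to0$ proves $\limsup\widehat Q\le\mathcal D$.

Next, $\|(I-W_{\hat k,\hat\theta})X^\top\hat\beta\|_n\le\widehat Q^{1/2}+(1+A)\|Y\|_n$ is bounded. Suppose that $|\hat\beta|\to\infty$ along a subsequence, with $b_n=\hat\beta/|\hat\beta|\to b$. By Lemma A.1(ii), $(\hat\theta,\widehat g[X^\top b_n])$ is admissible. Its limit satisfies $\widehat\Pi(G=X^\top b)=1$, contradicting (5) and Lemma A.4(d).

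Thus $\hat\beta$ is bounded and $(\hat\theta,\widehat m)$ is admissible. Applying (10) along subsequences on which $\hat\beta$ converges completes the proof of Theorem 3.1.

For Corollary 3.4, the choice $\beta=0$ and $T=Y$ shows that $\mathcal D=0$. Every cluster point $\beta$ of $\hat\beta$ therefore has a limit law with $\widehat\Pi(G=Y-X^\top\beta)=1$. If $\beta\ne0$, then $Y-X^\top\beta$ has no atoms given $\mathcal X$, by (5) and because $Y$ is binary. This contradicts Lemma A.4(d). ∎

### A.5 Proofs of Corollary 3.2 and Theorem 3.3

The next lemma collects classical facts (see Berger 1971 and Rose 1994).

**Lemma A.6.** *Let $\varepsilon$ have no atoms and let $R>0$. The infimum $D_\varepsilon(R)$ is attained. There are $\lambda>0$ and a law $\nu_R$ such that every $T$ satisfies*
$$I(\varepsilon;T)+\lambda E(\varepsilon-T)^2\ge R+\lambda D_\varepsilon(R),\tag{11}$$
*and equality implies $T\sim\nu_R$. This law has second moment $\sigma^2-D_\varepsilon(R)$, and it has finite support if $\varepsilon$ is bounded.*

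*Proof.* Attainment follows from tightness and lower semicontinuity. It implies $D_\varepsilon>0$, because $I(\varepsilon;\varepsilon)=\infty$. Since $D_\varepsilon$ is also convex and tends to zero, it has a supporting line at $R$ with a negative slope $-1/\lambda$. This gives (11).

For a law $\nu$, put $N_\nu(x)=\int e^{-\lambda(x-t)^2}\nu(dt)$ and $\Phi(\nu)=-E\log N_\nu(\varepsilon)$. By Gibbs' inequality, the left side of (11) is at least $\Phi(\nu)$ when $T\sim\nu$. Equality requires the conditional law of $T$ to be $e^{-\lambda(\varepsilon-t)^2}\nu(dt)/N_\nu(\varepsilon)$. Conversely, for any $\nu$, this conditional law makes the left side at most $\Phi(\nu)$.

Equality in (11) thus forces the law of $T$ to minimise $\Phi$. By strict convexity of $-\log$, two minimisers have the same $N_\nu(\varepsilon)$ almost surely. Their analytic functions $N_\nu$ agree on an uncountable set, hence everywhere, so the two laws coincide.

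Rescaling an optimal $T$ cannot improve it, so $E[(\varepsilon-T)T]=0$. This gives the second moment.

Finally, the form of the conditional law implies $E[e^{-\lambda(\varepsilon-t)^2}/N_{\nu_R}(\varepsilon)]=1$ for $\nu_R$-almost every $t$. For bounded $\varepsilon$, the left side is analytic in $t$ and vanishes at infinity, so there are finitely many solutions. ∎

From any subsequence, extract a further one along which $\hat\beta\to\beta$ and Lemma A.4 applies to $(\hat\theta,\widehat m)$. Put
$$r=m(U_0)-X^\top(\beta-\beta_0),\qquad Z=G-r,\qquad F=\big(X,E(X\mid\mathcal X),U_0,m(U_0),U\big).$$
The empirical law of $\hat\mu-\mu$ tends to the law of $Z$ under $\widehat\Pi$, and $\mathcal L_n$ tends to its law under $\Pi$. By Fatou's lemma and Theorem 3.1,
$$E_{\widehat\Pi}(\varepsilon-Z)^2\le\mathcal D\le D(R;\varepsilon\mid U_0)\le\sigma^2e^{-2R}.\tag{12}$$

*Inconsistency when $R>0$.* The first claim of Corollary 3.2(b) follows from $\|\hat\mu-\mu\|_n\ge\|\varepsilon\|_n-\widehat Q^{1/2}$. If $\Pi(Z=0)=1$, then $\widehat\Pi(Z=0)=1$ by absolute continuity. This contradicts (12) and proves the second claim.

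*The limit when $R=0$.* Here $\widehat\Pi=\Pi$. Passing to the limit in (1) gives $E_\Pi(\varepsilon\mid Z)=0$. So (12) yields $\sigma^2+EZ^2\le\mathcal D\le\sigma^2$, and $Z=0$.

*The limit under the assumptions of Theorem 3.3.* Under $\Pi$, the error is independent of $(F,Z)$. Under $\widehat\Pi$, it is independent of $F$ by Lemma A.4(a). Lemma A.4(b) and the chain rule then give
$$I_{\widehat\Pi}(\varepsilon;Z\mid F)+\mathrm{KL}(\widehat\Pi_{F,Z}\,\|\,\Pi_{F,Z})\le R.$$
From (12) and independence, $E_{\widehat\Pi}(\varepsilon-Z)^2\le\mathcal D\le D_\varepsilon(R)$. On the other hand, applying (11) conditionally on $F$ gives
$$I_{\widehat\Pi}(\varepsilon;Z\mid F)+\lambda E_{\widehat\Pi}(\varepsilon-Z)^2\ge R+\lambda D_\varepsilon(R).$$
All these inequalities must be equalities. Thus $\mathcal D=D_\varepsilon(R)$, the laws $\widehat\Pi_{F,Z}$ and $\Pi_{F,Z}$ coincide, and $Z$ has conditional law $\nu_R$ given $F$. In particular, $\mathcal L_n\Rightarrow\nu_R$.

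The remaining steps apply to both of the last two cases.

*The empirical error.* The first inequality in (12) is an equality. So the variables $(\varepsilon-\hat\mu+\mu)^2$ are uniformly integrable under $P_n$. The same holds for $\varepsilon^2$, and hence $\|\hat\mu-\mu\|_n^2\to EZ^2$.

*The linear coefficients.* Under $\Pi$, the variable $Z$ is square integrable and independent of $F$. Lemma A.4(c) gives
$$0=\operatorname{Cov}(G,r\mid U)=\operatorname{Cov}(Z+r,r\mid U)=\operatorname{Var}(r\mid U).$$
So $r$ is a function of $U$. Let $\zeta=(X-E(X\mid\mathcal X))^\top(\beta-\beta_0)$. It is orthogonal to all functions of $\mathcal X$, so $E_\Pi(\zeta\mid U)=0$. Therefore $0=E(\zeta r)=-E\zeta^2$, and (5) gives $\beta=\beta_0$.

*The direction.* Now $m(U_0)$ is $\Pi$-a.s. a function of $U$. Suppose that the correlation of $U_0$ and $U_{\hat\theta}$ under $P$ has a cluster point in $(-1,1)$. The densities in (4) are relatively compact in $L^1(\mathbb R^2)$, so $(U_0,U)$ has a density under $\Pi$. By Fubini's theorem, this is impossible when the level sets of $m$ are null. The absolute correlation therefore tends to one. ∎

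### A.6 Proof of Theorem 3.5

Choose $a\in(0,1/2)$ with $K\ge K(0)/2$ on $[0,2a]$, and cut $\mathbb R$ into intervals of length $ah$. Write $u_i=U_{\theta,i}$, and let $N_i$ count the values $u_j$ in the interval containing $u_i$. For every $j$,
$$\sum_{i:\,|u_i-u_j|\le2h}N_i^{-1}\le C.\tag{13}$$
As $W_{ij}\le C/N_i$, Schur's test gives $\|W\|\le C$. We claim that, in probability,
$$\sup_{\|\theta\|=1,\ \|y\|_n\le1}|\langle\varepsilon,W_\theta y\rangle_n|\to0,\qquad\|W_0\varepsilon\|_n\to0,\tag{14}$$
where $W_0$ corresponds to $\theta_0/\|\theta_0\|$. Since $\|W\|\le C$, truncation and conditional recentring reduce both claims to bounded errors. We condition on the covariates.

For the second claim, the conditional mean square is at most $Cn^{-1}\sum_iN_i^{-1}$. The sum is the number of occupied intervals, which is $o(n)$ because $nh\to\infty$ and the empirical laws of the index are tight.

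For the first claim, put $M_i=N_i^{-1}\sum_{j:\,|u_j-u_i|\le2h}(1+|y_j|)$. By (13), the average of the $M_i$ is at most $C$. On $[u_i-ah,u_i+ah]$, the denominator of $\widehat g[y]$ is at least $K(0)N_i/2$, so $\widehat g[y]$ has Lipschitz constant at most $CM_i^2/h$ there.

By Sudakov's inequality (see Ledoux and Talagrand 1991), the set of vectors $(u_i)$ with $\|\theta\|=1$ has a $\|\cdot\|_n$-net of radius $\delta$ and log-cardinality at most $CP_n\|\mathcal X\|^2/\delta^2$. Fix a large $t$ and $\eta\in(0,a/2)$, and take $\delta=\eta^2h$. Round the net point nearest to $(u_i)$ to the grid $\eta h\mathbb Z$, obtaining $(\tilde u_i)$.

Let $z_i$ be $\widehat g[y](\tilde u_i)$, clipped to $[-t,t]$ and rounded towards zero to $\eta\mathbb Z$. Set $z_i=0$ if this value is undefined or if $|\tilde u_i|>t^2$. The vectors $z$ lie in a family that depends only on the curves and has size $e^{O(h^{-2})}=e^{o(n)}$. Hoeffding's inequality gives $\max_z|\langle\varepsilon,z\rangle_n|\to0$.

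Except for a proportion $\eta^2+C/t^2$ of the indices, we have $|u_i-\tilde u_i|\le2\eta h$, $M_i\le t^2$ and $|\tilde u_i|\le t^2$. Clipping $Wy$ at $t$ costs at most $C/t$ in $L^1(P_n)$. Hence
$$P_n|Wy-z|\le C(t^{-1}+t^4\eta).$$
Letting $\eta\to0$ and then $t\to\infty$ proves (14).

Approximating $m$ in $L^2$ by Lipschitz functions gives $\|(I-W_0)m(U_0)\|_n\to0$. With (14), the attained score therefore satisfies $\widehat Q\le\|\varepsilon\|_n^2+o_P(1)$. Also $\langle\varepsilon,\hat\mu-\mu\rangle_n=o_P(1)$, by (14), the boundedness of $\hat\beta$ and the law of large numbers. The result follows from
$$\|\hat\mu-\mu\|_n^2=\widehat Q-\|\varepsilon\|_n^2+2\langle\varepsilon,\hat\mu-\mu\rangle_n.\qquad∎$$
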